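# ASYMPTOTIC LINEARITY OF COORDINATEWISE M-STATISTICS BY DOMINATED CONVERGENCE

Claude

*Autonomous unpublished manuscript*

A short proof is given of the asymptotic linearity theorem of Singer and Sen (1983) for coordinatewise M-statistics, and of the resulting normal limit. The errors have finite Fisher information for location and scale. The design satisfies Noether's condition and has a positive definite limiting moment matrix. The score may be any finite sum of square-integrable monotone functions, including unbounded and discontinuous ones. It is written as a mixture of unit steps; each step is treated by a mean and a variance, and the mixture by dominated convergence. The expansion contains a scale term absent from the original statement, and reduces to that statement exactly when this term is negligible, as it is for symmetric errors and an odd score. For nonmonotone scores, the normal limit concerns $n^{1/2}$-consistent roots. Examples show that the original statements fail without such qualifications.

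*AMS subject classifications:* 62E20, 62H12, 62J05.

*Key words and phrases:* Asymptotic linearity, estimated scale, Fisher information, M-estimators.

## 1. INTRODUCTION

Let the observations follow the multivariate linear model

$$Y=X\beta+\varepsilon, \tag{1.1}$$

in which the design $X$ $(n\times r)$ is known, $\beta$ $(r\times p)$ is to be estimated, and the rows of $\varepsilon$ $(n\times p)$ are independent with a common density $f$. The coordinatewise M-estimator fits each column of $Y$ separately, using a score function $\psi$ and an estimate of scale.

Singer and Sen (1983, Theorems 3.1 and 3.2) obtained its limit law from a linear expansion of the estimating equations, uniform in the regression and scale parameters. Their proof extends that of Jurečková (1977). It divides the observations into sign classes, applies contiguity theory, truncates the score and passes to a grid. These steps are taken once for location and again for scale.

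Two other approaches are well established. The convexity method of Pollard (1991), Bai, Rao and Wu (1992) and Hjort and Pollard (1993) is very short for a monotone score and a fixed scale. However, it assumes moment conditions on the shifted score or loss; see conditions (A2) and (A3) of Wu (2007). These need not hold here. For a standard normal $\gamma$ and $\psi(z)=\int_0^z\exp(\xi^2/4)\,d\xi$, the moment $E\psi^2(\gamma+h)$ is finite only at $h=0$.

The approach closest to ours is that of Koul (2002). It expands the weighted empirical process of the residuals uniformly in the threshold $z$, and then integrates against $d\psi(z)$ for a bounded monotone $\psi$. The uniformity requires a tightness or chaining argument; see also Koul and Ossiander (1994) and Berenguer-Rico, Johansen and Nielsen (2019).

We borrow the integration against $d\psi$, but observe that uniformity in $z$ is unnecessary. At a fixed threshold, a change of scale is just a change of intercept, and the expansion follows from the mean and variance of a sum of indicators. Dominated convergence then carries it through the integral. The dominating function comes from one application of the Cauchy–Schwarz inequality to the error density. Thus one argument covers location and scale, jumps and unbounded scores, with no sign classes, contiguity, truncation of $\psi$ or chaining. We know of no earlier proof arranged in this way.

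Section 2 lists the assumptions. Section 3 states the expansion, which is proved in appendix A, and deduces the limit law. Section 4 shows why the 1983 statements need three qualifications. Appendix B contains two routine facts about the assumptions. The Maronna-type estimator, also studied by Singer and Sen, is not treated.

Our notation is as follows:

i) $x_k^T$ is the $k$th row of $X$, $\bar x_n=n^{-1}\sum_k x_k$, and $\beta_j$ is the $j$th column of $\beta$;

ii) $A^*$ is the vector listing the entries of a matrix $A$ row by row;

iii) $\langle z\rangle=1+|z|$, and $0/0=0$.

Measures are completed, so that the suprema of Borel functions occurring below are measurable.

## 2. DEFINITIONS AND ASSUMPTIONS

Let $\sigma_j>0$ be the scale of the $j$th error coordinate; Singer and Sen use its standard deviation. Put $\gamma_{kj}=\varepsilon_{kj}/\sigma_j$, and define

$$M_{nj}(b,s)=\sum_{k=1}^n x_k\,\psi\{(y_{kj}-x_k^Tb)/s\},\qquad b\in\mathbb R^r,\ s>0 .$$

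Given positive scale estimates $\hat\sigma_j$, we call $\hat\beta$ an *approximate root* if $M_{nj}(\hat\beta_j,\hat\sigma_j)=o_P(n^{1/2})$ for every $j$. This includes exact roots, which need not exist when $\psi$ has jumps.

The following assumptions are made for $j=1,\dots,p$.

**A.** The density $f$ is absolutely continuous on almost every line parallel to the $j$th axis, and $\int(1+\varepsilon_j^2)(\partial_jf)^2/f<\infty$.

By Lemma B1, $\gamma_{kj}$ then has an absolutely continuous density $g_j$ with

$$\int\langle z\rangle^2\,\frac{g_j'(z)^2}{g_j(z)}\,dz<\infty. \tag{2.1}$$

**B.** $n^{-1}X^TX\to V$, a positive definite matrix, and $n^{-1}\max_k\|x_k\|^2\to0$.

**C.** $\psi$ is a finite sum of monotone functions $\psi_l:\mathbb R\to\mathbb R$, each satisfying

$$\int\langle z\rangle\,g_j(z)\,|d\psi_l|(z)<\infty. \tag{2.2}$$

By Lemma B2, (2.2) holds whenever $E\psi_l^2(\gamma_{1j})<\infty$.

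Assumption A follows from A1–A3 of Singer and Sen. Indeed, finite information makes $\partial_jf$ integrable, and an everywhere differentiable function with an integrable derivative is absolutely continuous (Rudin, 1987, Theorem 7.21). Assumption B is equivalent to theirs.

Their C1 writes $\psi$ as a finite sum of monotone pieces and asks for square integrability. When this is read as applying to each piece, it implies C. The reading makes no difference if $\psi$ is monotone, or is monotone on each side of some bounded interval: such a $\psi$ splits into two monotone tails and two bounded monotone functions. In general it does matter, as Example 4.2 shows.

Finally, define

$$w_j=\sigma_j^{-1}\int g_j\,d\psi,\qquad v_j=\sigma_j^{-1}\int z\,g_j(z)\,d\psi(z),\qquad W=\operatorname{diag}(w_1,\dots,w_p).$$

The constant $w_j$ is that of Singer and Sen. It equals $\sigma_j^{-1}E\psi'(\gamma_{1j})$ for absolutely continuous $\psi$, and $-\sigma_j^{-1}\int\psi g_j'$ when the pieces are square integrable (Lemma B2).

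## 3. ASYMPTOTIC LINEARITY AND NORMALITY

**THEOREM 3.1.** *Assume A, B and C. For every $j$ and $K>0$,*

$$\sup\ n^{-1/2}\big\|M_{nj}(b,s)-M_{nj}(\beta_j,\sigma_j)+nw_jV(b-\beta_j)+nv_j\bar x_n(s-\sigma_j)\big\|\ \xrightarrow{P}\ 0, \tag{3.1}$$

*where the supremum is over $\|b-\beta_j\|\le Kn^{-1/2}$ and $|s-\sigma_j|\le Kn^{-1/2}$.*

The proof is in appendix A. The last term of (3.1) has normalized supremum $K|v_j|\,\|\bar x_n\|$. It may therefore be omitted if and only if

$$v_j\bar x_n\to0. \tag{3.2}$$

This holds when $g_j$ is even and $\psi$ is odd, and also when the design is centered. If (3.2) holds for all $j$, stacking the $p$ columns gives the linear term $n(V\otimes W)(b^*-\beta^*)$, with $b$ now an $r\times p$ matrix. This is Theorem 3.1 of Singer and Sen; their use of variances in place of scales only changes $K$. The scale term itself is known from the theory of studentized M-estimators (Jurečková and Sen, 1996, ch. 5).

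**THEOREM 3.2.** *Assume A, B and C. For every $j$, suppose that $E\psi(\gamma_{1j})=0$, $E\psi^2(\gamma_{1j})<\infty$, $w_j\ne0$ and $\hat\sigma_j-\sigma_j=O_P(n^{-1/2})$.*

*i) There are $n^{1/2}$-consistent approximate roots. If $\psi$ is monotone, every approximate root is $n^{1/2}$-consistent.*

*ii) Every $n^{1/2}$-consistent approximate root satisfies*

$$n^{1/2}(\hat\beta_j-\beta_j)=w_j^{-1}V^{-1}\Big\{n^{-1/2}\sum_kx_k\psi(\gamma_{kj})-v_j\bar x_n\,n^{1/2}(\hat\sigma_j-\sigma_j)\Big\}+o_P(1). \tag{3.3}$$

*iii) If, for each $j$, either (3.2) holds or $\hat\sigma_j=\sigma_j$, then every such root satisfies*

$$n^{1/2}(\hat\beta^*-\beta^*)\xrightarrow{d}N_{rp}(0,\ V^{-1}\otimes W^{-1}\Phi W^{-1}),$$

*where $\Phi$ is the covariance matrix of $\Psi_k=(\psi(\gamma_{k1}),\dots,\psi(\gamma_{kp}))^T$.*

*Proof:* The deduction is the standard one; the monotonicity step is as in Jurečková (1977).

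The sum $n^{-1/2}\sum_kx_k\otimes\Psi_k$ has mean zero and covariance tending to $V\otimes\Phi$. Its Lindeberg sum at level $\eta>0$ is at most

$$n^{-1}\sum_k\|x_k\|^2\ E\Big[\|\Psi_1\|^2;\ \|\Psi_1\|\max_l\|x_l\|>\eta n^{1/2}\Big]\to0 .$$

Hence it converges in law to $N(0,V\otimes\Phi)$, and iii) will follow from ii).

Fix $j$. Let $Z_n=O_P(1)$ be the expression in braces in (3.3), and put $S_n(t)=n^{-1/2}M_{nj}(\beta_j+n^{-1/2}t,\hat\sigma_j)$. Theorem 3.1 gives

$$S_n(t)=Z_n-w_jVt+o_P(1),$$

uniformly for bounded $t$. Substituting $t=n^{1/2}(\hat\beta_j-\beta_j)$ proves ii). Substituting $t=w_j^{-1}V^{-1}Z_n$ proves the existence claim in i).

Now let $\psi$ be monotone, say nondecreasing, so that $w_j>0$. For a unit vector $\nu$, the function $\rho\mapsto\nu^TS_n(\rho\nu)$ is nonincreasing. With $\lambda$ the least eigenvalue of $V$, it follows that

$$\inf_{\|t\|\ge K}\|S_n(t)\|\ \ge\ \inf_{\|\nu\|=1}\{-\nu^TS_n(K\nu)\}\ \ge\ w_j\lambda K-\|Z_n\|-o_P(1).$$

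For large $K$ and then large $n$, the right side exceeds 1 with probability as near one as we wish. Since $S_n=o_P(1)$ at an approximate root, that root is $n^{1/2}$-consistent. ∎

## 4. THE ROLE OF THE QUALIFICATIONS

In each example $p=r=1$, $x_k=1$, $\beta=0$, and the errors have the standard normal density $\varphi$. Each satisfies A1–A3, B and C1 as printed in the 1983 report.

**Example 4.1 (the scale term).** Let $\psi(z)=e^z-e^{1/2}$. Then $w=v=e^{1/2}$, so (3.2) fails, and the expansion without the scale term is false. If $\hat\sigma$ is the sample standard deviation, (3.3) becomes

$$n^{1/2}\hat\beta=n^{-1/2}\sum_k\{e^{\gamma_k-1/2}-1-(\gamma_k^2-1)/2\}+o_P(1).$$

The limiting variance is $e-3/2$, whereas $\Phi/w^2=e-1$.

**Example 4.2 (square integrability of the sum alone).** For a rapidly increasing sequence $z_i\ge2^i$, put $A_i=1/\{z_i\varphi(z_i)\}$ and $n_i=\lceil A_i^2\rceil$. Let $\chi_i$ be the odd function which, on $(0,\infty)$, is a triangular spike at $z_i$ of height $A_i$ and half-width $A_i^{-3}$. Set $\psi(z)=z+\sum_i\chi_i(z)$. This score is odd and locally absolutely continuous. It satisfies C1 literally, since $\int\chi_i^2\varphi=O(1/A_i)$ and $\int|\chi_i'|\varphi=O(1/z_i)$.

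Take $n=n_i$. The interval $[z_i,z_i(1+n^{-1/2})]$ has probability asymptotic to $1/n$. So does its mirror image, enlarged by $2A_i^{-3}$ at both ends. With probability tending to $(1-e^{-1})e^{-1}$, some error lies in the first interval, none lies in the second, and every $\chi_i(\gamma_k)$ is zero. Some $s\in[1,1+n^{-1/2}]$ then moves an error onto the peak, so that $\chi_i$ contributes at least $A_in^{-1/2}\to1$ to $n^{-1/2}\{M_n(0,s)-M_n(0,1)\}$.

Choose the $z_i$ successively, each so large that two further conditions hold. First, at $n=n_i$ the contribution of $z+\sum_{l<i}\chi_l(z)$ is below $1/i$, uniformly in these $s$, with probability at least $1-1/i$. Theorem 3.1, with $v=0$, allows this. Second, $n_{i-1}P(|\gamma_1|>z_i-1)<1/i$, so that later spikes are reached with probability tending to zero. The 1983 expansion then fails along $n_i$, despite the symmetry.

**Example 4.3 (the choice of root).** Let $\psi(z)=z(1-z^2)^2$ for $|z|\le1$, and $\psi(z)=0$ otherwise. Then $w>0$ and $v=0$, but $\max_ky_k+2\hat\sigma$ is an exact root which diverges. For nonmonotone scores, the limit law cannot hold for every root.

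## APPENDIX A

Fix $j$ and drop it from the notation. After dividing the $j$th column of $Y$ by $\sigma_j$, we may take $\sigma=1$. The vector in (3.1) is linear in $\psi$, so we may also take $\psi$ nondecreasing and satisfying (2.2). Fix a component $i$ of that vector, and put

$$c_k=n^{-1/2}x_{ki},\qquad d_k=n^{-1/2}(x_k^T,1)^T,\qquad a_k=\|d_k\| .$$

By B, there is a constant $C_0$ such that

$$|c_k|\le a_k,\qquad \sum_ka_k^2\le C_0,\qquad \max_ka_k\to0. \tag{A.1}$$

Let $H_z$ be the unit step at $z$. It equals 0 to the left of $z$ and 1 to the right, and $H_z(z)=\{\psi(z)-\psi(z-)\}/\{\psi(z+)-\psi(z-)\}$. Then for all $\xi,\xi'$, jump points included,

$$\psi(\xi')-\psi(\xi)=\int\{H_z(\xi')-H_z(\xi)\}\,d\psi(z). \tag{A.2}$$

Define the remainder for one step, and its largest weighted sum, by

$$N_k(z,h)=H_z(\gamma_k-h)-H_z(\gamma_k)+g(z)h,\qquad D_n(z)=\sup_{\|\theta\|\le K\langle z\rangle}\Big|\sum_kc_kN_k(z,d_k^T\theta)\Big| .$$

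The first lemma gives convergence at each threshold. It uses the familiar bracketing by monotonicity, as in Bickel (1975) and Koul (2002).

**LEMMA A1.** *For each fixed $z$, $ED_n(z)\to0$.*

*Proof:* Let $G$ be the distribution function with density $g$. Take nonrandom $h_k$ with $|h_k|\le Ra_k$, where $R$ is fixed. By (A.1) and the continuity of $g$,

$$E\sum_kc_kN_k(z,h_k)=\sum_kc_k\{G(z)-G(z+h_k)+g(z)h_k\}\to0,$$

$$\operatorname{Var}\sum_kc_kN_k(z,h_k)\le\sum_ka_k^2\,|G(z+h_k)-G(z)|\to0 .$$

So every such sum tends to zero in $L^2$.

Take a finite $\eta$-net of the ball $\|\theta\|\le K\langle z\rangle$. For a net point $\theta_0$, put $h_k^\pm=d_k^T\theta_0\pm\eta a_k\operatorname{sign}(c_k)$. If $\|\theta-\theta_0\|\le\eta$, then $|h_k^\pm-d_k^T\theta|\le2\eta a_k$ and

$$c_kH_z(\gamma_k-h_k^+)\le c_kH_z(\gamma_k-d_k^T\theta)\le c_kH_z(\gamma_k-h_k^-).$$

Therefore

$$D_n(z)\le\max_{\theta_0,\pm}\Big|\sum_kc_kN_k(z,h_k^\pm)\Big|+2\eta C_0\,g(z).$$

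Take expectations, let $n\to\infty$, and then let $\eta\to0$. ∎

The second lemma supplies the domination. It says that an error rarely falls near a point where the density is much smaller. It is related to the negligibility of individual likelihood ratios in Le Cam's theory (van der Vaart, 1998, proof of Theorem 7.2), but has a direct proof.

**LEMMA A2.** *Let $B_\delta$ be the set of $\xi$ such that $g(\xi)>2g(z)$ for some $z$ with $|\xi-z|\le\delta\langle z\rangle$. Under (2.1), $P(\gamma_1\in B_\delta)=o(\delta^2)$ as $\delta\to0$.*

*Proof:* Write $q=g'^2/g$, noting that $g'=0$ almost everywhere on $\{g=0\}$. Let $\delta\le1/2$, and take $\xi\in B_\delta$ with a corresponding $z$. Let $J$ be the closed interval between them, and $m=\max_Jg$. By the Cauchy–Schwarz inequality,

$$\frac m2\le m-g(z)\le\int_J|g'|\le\Big(m|J|\int_Jq\Big)^{1/2},\qquad\text{so}\qquad g(\xi)\le m\le4|J|\int_Jq .$$

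Each $\zeta\in J$ has $\langle\zeta\rangle\ge\langle z\rangle/2$, and hence $|J|\le2\delta\langle\zeta\rangle$. Thus $J$ is contained in $I_\zeta=[\zeta-2\delta\langle\zeta\rangle,\ \zeta+2\delta\langle\zeta\rangle]$, and $\zeta$ belongs to

$$U_\delta=\{\zeta:\ \max_{I_\zeta}g>2\min_{I_\zeta}g\}.$$

It follows that $g(\xi)\le8\delta\int_{U_\delta}1\{\xi\in I_\zeta\}\langle\zeta\rangle q(\zeta)\,d\zeta$. Integrating over $\xi\in B_\delta$ gives

$$P(\gamma_1\in B_\delta)\le32\,\delta^2\int_{U_\delta}\langle\zeta\rangle^2q(\zeta)\,d\zeta .$$

By continuity, a point with $g(\zeta)>0$ lies outside $U_\delta$ for all small $\delta$. The last integral therefore tends to zero, by (2.1) and dominated convergence. ∎

*Proof of Theorem 3.1.* Write $b=\beta+n^{-1/2}t$ and $s=1+n^{-1/2}u$, where $\|t\|\le K$, $|u|\le K$ and $n>K^2$.

*Step 1: Reduction to unit steps.* The scaled residual $(\gamma_k-n^{-1/2}x_k^Tt)/s$ is above, at or below $z$ according as $\gamma_k-n^{-1/2}(x_k^Tt+uz)$ is. Hence

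$$H_z\{(y_k-x_k^Tb)/s\}=H_z(\gamma_k-d_k^T\theta_z),\qquad\theta_z=(t^T,uz)^T,\qquad\|\theta_z\|\le K\langle z\rangle .$$

Replace $V$ by $n^{-1}X^TX$ in (3.1), which changes the supremum by $o(1)$. By (A.2), the $i$th component of the normalized vector in (3.1) is then exactly

$$\int\sum_kc_kN_k(z,d_k^T\theta_z)\,d\psi(z).$$

It is therefore enough to show that $\int D_n\,d\psi\to0$ in probability.

*Step 2: Domination.* Let $\Omega_n$ be the event that $\gamma_k\notin B_{Ka_k}$ for every $k$. By Lemma A2 and (A.1), $P(\Omega_n^c)=o(\sum_ka_k^2)\to0$.

For $|h|\le Ka_k\langle z\rangle$ we have

$$|N_k(z,h)|\le1\{|\gamma_k-z|\le Ka_k\langle z\rangle\}+Ka_k\langle z\rangle g(z).$$

The indicator confines $\gamma_k$ to an interval of length $2Ka_k\langle z\rangle$. On the part of this interval outside $B_{Ka_k}$, the density is at most $2g(z)$. Consequently

$$E[D_n(z);\Omega_n]\le5KC_0\,\langle z\rangle g(z).$$

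The right side is $d\psi$-integrable by (2.2). The left side tends to zero for each $z$ by Lemma A1. Fubini's theorem and dominated convergence give $E[\int D_n\,d\psi;\ \Omega_n]\to0$, and Markov's inequality completes the proof. ∎

## APPENDIX B

For completeness we prove the two standard facts quoted in section 2.

**LEMMA B1.** *Under A, $\gamma_{1j}$ has an absolutely continuous density satisfying (2.1).*

*Proof:* Take $\sigma_j=1$, and let $d\varepsilon'$ denote integration over the other coordinates. By the Cauchy–Schwarz inequality, $\partial_jf$ is integrable. On almost every line parallel to the $j$th axis, $f$ and $\partial_jf$ are both integrable, so $f$ is the integral of $\partial_jf$ from $-\infty$. By Fubini's theorem, $g_j=\int f\,d\varepsilon'$ has an absolutely continuous version with $g_j'=\int\partial_jf\,d\varepsilon'$. The Cauchy–Schwarz inequality now gives

$$g_j'^2/g_j\le\int(\partial_jf)^2/f\ d\varepsilon'$$

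almost everywhere. Multiply by $\langle\varepsilon_j\rangle^2$ and integrate. ∎

**LEMMA B2.** *Let $g$ be an absolutely continuous density satisfying (2.1), and let $\psi$ be monotone with $\int\psi^2g<\infty$. Then $\int\langle z\rangle g\,|d\psi|<\infty$ and $\int g\,d\psi=-\int\psi g'$.*

*Proof:* Let $\rho(z)$ be either $g(z)$ or $\langle z\rangle g(z)$. Then $\int\rho'^2/g<\infty$, so $\rho'$ and $\psi\rho'$ are integrable. Thus $\rho$ has limits at $\pm\infty$, and they are zero because $g$ is integrable. Write $\rho(z)=-\int_z^\infty\rho'$ for $z>0$, and $\rho(z)=\int_{-\infty}^z\rho'$ for $z\le0$. Fubini's theorem gives

$$\int\rho\,d\psi=-\int\{\psi-\psi(0+)\}\rho'=-\int\psi\rho',$$

with all integrals converging absolutely. ∎
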